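# Tracking Without Sampling Bias: Order-Optimal Step Sizes for Every Polling Record in Strongly Monotone Networked Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A node that polls its neighbors unevenly can cancel the resulting bias through local-clock step sizes, but these decay and cannot follow a moving target. We give an online schedule that can, using one scalar per neighbor and no assumption on polling frequencies. We assume a strongly monotone Lipschitz mean field, martingale noise, polling independent of the noise, and known bounds on noise and drift. Under persistent drift, for every polling record on which a small error is achievable, the worst-case steady-state error of the schedule is within a constant factor of that of the best nonnegative step sizes fixed with knowledge of the whole record. The factor depends only on the condition number. The result extends, with a factor that also depends on the coupling, to diagonally dominant networks whose nodes run the schedule without coordination. If at most half the neighbors are polled at once, a matching lower bound also holds at each finite time until the target is lost, against step sizes in the stable range and any averaging of the iterates.**

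## I. Introduction

Dwivedi and Borkar [8] proposed removing sampling bias from networked stochastic approximation by letting each edge read its step size off its own poll count. Their scheme asks that all edges be polled comparably often, and its step sizes decay. They observed that the constant step size needed for tracking brings the bias back, and suggested resets or frequency compensation without analysis. This leaves a basic question: *given the polls that actually occur, how accurately can step sizes alone keep the iterate on the unbiased target?*

Later corrections by scalar weights need a model of the polling. They assume stationary participation probabilities [15], independent participation with a lower bound on windowed probabilities [16], or fixed, harmonically related computation times [11]. The last work leaves time-varying speeds open. Irregular participation has been handled by storing a vector per source [9], or by accumulating samples at a frozen iterate [14]. These works concern a static target. Drift is treated in [13], for randomly sampled agents.

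We answer the question up to constants, record by record, for strongly monotone problems with martingale noise and known bounds on noise and drift. Our rule computes online a number $\rho_n$, and its root-mean-square error is at most $3\rho_n$. Conversely, under persistent drift there is one affine problem on which *any* nonnegative step sizes incur a steady-state error of order at least $\min(\limsup\rho_n,1)$. The constants do not depend on the record, the number of neighbors, the noise level or the drift. Thus knowing all future polls is worth only a constant factor whenever accurate tracking is possible.

Section II gives the rule and its error bound. Section III proves the steady-state lower bound, and a finite-time one under further restrictions. Section IV treats diagonally dominant networks, and Section V works out explicit rates. Remarks and conclusions follow in Sections VI and VII.

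## II. Tracking Without Sampling Bias

We begin with one node that has $m$ neighbors and a state in a real Hilbert space with norm $|\cdot|$. Let $\xi_j(n)=1$ if neighbor $j$ is polled at time $n$, and $\xi_j(n)=0$ otherwise. The array $\xi$, called the *record*, is arbitrary and nonrandom. Random polling independent of the noise is covered by conditioning. The iteration is

$$x(n+1)=x(n)+\frac1m\sum_{j=1}^m a_j(n)\Big(h_j^n(x(n))+M_j(n+1)\Big).\tag{1}$$

Step sizes are *admissible* if $a_j(n)\ge0$, with $a_j(n)=0$ whenever $\xi_j(n)=0$.

For $c\in\mathcal R^m$, write $\langle c\rangle=\frac1m\sum_jc_j$ and $\|c\|=\langle c^2\rangle^{1/2}$. Products and powers of such vectors are componentwise. For a random vector $Y$, write $[Y]=(E|Y|^2)^{1/2}$. Our assumptions are as follows.

- **(A1)** Each $h_j^n$ is $L$-Lipschitz, with $L\ge2$. The mean $h^n=\frac1m\sum_jh_j^n$ satisfies $(h^n(x)-h^n(y))\cdot(x-y)\le-|x-y|^2$. Its unique zero $x^*(n)$ is the target.
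- **(A2)** $|\frac1m\sum_jc_jh_j^n(x^*(n))|\le\|c\|$ for all $c\in\mathcal R^m$, and $|x(0)-x^*(0)|\le1$. The first condition holds, for example, if $\frac1m\sum_j|h_j^n(x^*(n))|^2\le1$.
- **(A3)** $|h_j^{n+1}(x)-h_j^n(x)|\le\Delta_n$ for all $x$ and $j$, where $\Delta_n$ is known at time $n$. The drift is called *persistent* if $\sum_n\Delta_n=\infty$.
- **(A4)** For some filtration $\{\mathcal F_n\}$, the $M_j(n+1)$ are $\mathcal F_{n+1}$-measurable. Given $\mathcal F_n$, they have mean zero, are pairwise uncorrelated, and have second moments at most $\sigma^2$, where $\sigma>0$. Put $\beta=m/\sigma^2$.

The unit constants in (A1) and (A2) come from rescaling. Thus $L$ is the condition number, and errors are measured in units of the disagreement between neighbors. We write $e_n=[x(n)-x^*(n)]$.

The schedule of [8], which builds on [5], evaluates a fixed decreasing sequence at the number of polls of $j$. We keep instead an account of the step size that $j$ is still owed. Fix $\gamma\in[0,1)$, which can be $0$ until Section IV, and put

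$$\bar\gamma=1-\gamma,\qquad b=2^{-7}\bar\gamma L^{-2},\qquad \eta=2^{-7}\bar\gamma b/L .$$

The node stores *lags* $\ell(n)\in[0,1]^m$ and a number $\rho_n$, with $\ell(0)=0$ and $\rho_0=1$. Let $r_n=\eta\min(\rho_n,2)$. A clock increment $\delta_n$ determines $\ell(n+1)\ge0$, $a(n)$ and $\rho_{n+1}$ through

$$\ell_j(n+1)=(1-\delta_n)\ell_j(n)+\delta_n-a_j(n),\qquad a_j(n)=\beta\,\xi_j(n)\,\ell_j(n+1)^2,\tag{2}$$

$$\rho_{n+1}=(1-\delta_n/4)\rho_n+\Delta_n.\tag{3}$$

The rule is:

$$\delta_n\text{ is the largest number in }[0,3\eta]\text{ for which }\|\ell(n+1)\|\le r_{n+1}.\tag{4}$$

In words, every neighbor is credited with $\delta_n$, and a polled neighbor is paid $\beta$ times the square of its remaining lag. The clock advances as far as the lags allow. Neither $\rho_n$ nor the step sizes depend on the polled data.

The choice $\delta_n=0$ is always feasible, and $\|\ell(n+1)\|-r_{n+1}$ is continuous and nondecreasing in $\delta_n$. So (4) is well defined and can be solved by a scalar search. Call $n$ *saturated* if $\delta_n=3\eta$. At any other instant, $\|\ell(n+1)\|=r_{n+1}$. If at most $m/2$ neighbors are polled at time $n$, then $\delta_n/\sqrt2\le\|\ell(n+1)\|\le2\eta$, so $n$ is not saturated.

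**Theorem 1** Under (A1)–(A4), for every record and every $n$, the rule (2)–(4) gives $e_n\le3\rho_n$.

This is the case $Z=0$ of Lemma 2 below. When a window $[s,n)$ is under discussion, unmarked sums run over $s\le t<n$, and

$$\Theta=\sum\delta_t,\qquad D=\sum\Delta_t,\qquad \bar r=\max_{s\le t\le n}r_t,\qquad \underline r=\min_{s\le t\le n}r_t .$$

**Lemma 1** Let $K_t>0$ satisfy $(1-\delta_t)K_{t+1}\le K_t$, and put $\lambda(t)=K_t\ell(t)$. Then $\lambda_j(t+1)\le\lambda_j(t)+K_{t+1}\delta_t$, and

$$\sum K_{t+1}^3\|a(t)\|^2/\beta\le\tfrac13\langle\lambda(s)^3\rangle+\sum K_{t+1}\delta_t\|\lambda(t+1)\|^2.\tag{5}$$

**Proof** By (2),

$$0\le K_{t+1}a_j(t)\le\lambda_j(t)-\lambda_j(t+1)+K_{t+1}\delta_t.$$

This gives the first claim. Now multiply by $\lambda_j(t+1)^2$. Use $a_j(t)\ell_j(t+1)^2=a_j(t)^2/\beta$ and the inequality $(p-q)q^2\le(p^3-q^3)/3$ for $p,q\ge0$. Averaging over $j$ and summing over $t$ gives (5). □

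Let $W(k)=\sum_{s\le t<k}a(t)$ and $\Theta_k=\sum_{s\le t<k}\delta_t$ for $s\le k\le n$. Summing (2), and taking $K_t=1$ in (5), we obtain

$$\|W(k)-\Theta_k\mathbf 1\|\le(2+\Theta)\bar r,\qquad \langle W(k)\rangle\le\Theta+2\eta,\qquad \sum\|a(t)\|^2/\beta\le(\tfrac13+\Theta)\bar r^2.\tag{6}$$

The next lemma allows a perturbation, which we need for networks.

**Lemma 2** Add a square-integrable random term $\zeta_j(n)$ to $h_j^n(x(n))$ in (1), and use the rule (2)–(4).

1) If $[\zeta_j(t)]\le Z$ for all $j$ and all $t<n$, then $e_n\le3\rho_n+(1+\frac34\bar\gamma)Z$.
2) If $\sum_n\delta_n=\infty$, then $\limsup e_n\le3\limsup\rho_n+(1+\frac34\bar\gamma)\limsup_n\max_j[\zeta_j(n)]$.

**Proof** Take a window with $\Theta\le2b$ on which $[\zeta_j(t)]\le Z$. With maxima over $s\le k\le n$, put

$$Y=|x(s)-x^*(s)|,\qquad R=\max_k\big|x(k)-x(s)-\Theta_kh^s(x(s))\big|,$$

$$V=\max_k\Big|\sum_{s\le t<k}\frac1m\sum_ja_j(t)\big(M_j(t+1)+\zeta_j(t)\big)\Big|.$$

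The step sizes are nonrandom. Doob's inequality, Minkowski's inequality and (6) therefore give $[V]\le2\bar r+(\Theta+2\eta)Z$.

We have $|x(t)-x(s)|\le2bLY+R$, and hence

$$|h_j^t(x(t))-h_j^s(x(s))|\le L(2bLY+R)+D.$$

By (A1) and (A2), $|\frac1m\sum_jc_jh_j^s(x(s))|\le\|c\|(1+LY)$. Apply this with $c=W(k)-\Theta_k\mathbf 1$. Since $\langle W(k)\rangle\le3b$,

$$R\le3\bar r(1+LY)+3b\big(L(2bLY+R)+D\big)+V.$$

Now $\bar r\le2\eta$ and $(1-3bL)^{-1}\le1+6bL\le2$, so

$$[R]\le12(\eta L+b^2L^2)e_s+10\bar r+6bD+(1+6bL)(\Theta+2\eta)Z.$$

By (A1),

$$|x(s)+\Theta h^s(x(s))-x^*(s)|\le(1-2\Theta+L^2\Theta^2)^{1/2}Y\le(1-\Theta+2b^2L^2)Y,$$

and $|x^*(n)-x^*(s)|\le|h^n(x^*(s))|\le D$. Also $\eta L=b^2L^2=\bar\gamma b/128$ and $\bar r\le\eta(\rho_s+D)$. Together these give

$$e_n\le(1-\Theta+\bar\gamma b/4)e_s+(\Theta+\bar\gamma b/4)Z+(1+6b)D+10\eta(\rho_s+D).$$

In terms of $X_t=(e_t-2\rho_t)^+$, this implies

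$$e_n\le(1-\Theta+\bar\gamma b/4)X_s+(\Theta+\bar\gamma b/4)Z+2(1-\Theta+b/2)(\rho_s+D).\tag{7}$$

By (3), $\rho_n\ge(1-\Theta/4)(\rho_s+D)$. So the last term of (7) is at most $3\rho_n$, and

$$e_n\le3\rho_n+(1+\bar\gamma b/2)\max(X_s,Z).\tag{8}$$

If also $\Theta\ge b$, that term is at most $2\rho_n$. Then $X_n\le(1-(1-\bar\gamma/4)\Theta)X_s+(1+\bar\gamma/4)\Theta Z$. With $Z'=(1+\frac23\bar\gamma)Z$, this yields

$$(X_n-Z')^+\le(1-\tfrac34b)(X_s-Z')^+.\tag{9}$$

Cut time into blocks, ending each as soon as its clock total reaches $b$. Every total is then at most $b+3\eta\le2b$. Iterate (9) over complete blocks, and use (8) in the current block. Both claims follow, since $X_0=0$ and $(1+\bar\gamma b/2)(1+\frac23\bar\gamma)\le1+\frac34\bar\gamma$. □

## III. Optimality of the Step Sizes

We compare the rule with an arbitrary admissible competitor $\alpha$. First we show that the rule keeps pace with any way of distributing step sizes evenly over a window. Then we show that an accurate competitor must contain such a distribution.

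A *plan* on $[s,n)$ consists of admissible $\alpha(t)$, numbers $\tau_t\ge0$ with $\sum\tau_t=1$, and vectors $w(t)\in\mathcal R^m$ satisfying

$$w(t+1)=w(t)+\alpha(t)-\tau_t\mathbf 1.$$

The initial vector $w(s)$ is arbitrary. The *cost* of the plan is the positive number

$$J=\sum\tau_t\Big(\|w(t)\|+\|(\tau_t\mathbf 1-\alpha(t))^+\|\Big)+\Big(\sum\|\alpha(t)\|^2/\beta\Big)^{1/2}.$$

The first part measures imbalance between neighbors, and the second measures noise.

**Lemma 3** If $[s,n)$ has no saturated instant and carries a plan of cost $J$, then

$$\frac1{\underline r}+\sum\frac{\delta_t}{r_{t+1}}\ge\frac1{18J}.\tag{10}$$

If also $\rho_t\le2$ for $s\le t\le n$, then $\underline r\le\max(4\eta D,108J)$.

**Proof** Put $\omega=2J$ and $K_t=\omega/r_t$. Lemma 1 applies because $r_{t+1}\ge(1-\delta_t/4)r_t$. Let

$$\kappa=\omega/\underline r,\qquad Q=\sum K_{t+1}\delta_t.$$

Then $\lambda_j(t)\le K_t\le\kappa$ and $\langle\lambda(s)^3\rangle\le\kappa\omega^2$. As no instant is saturated, $\|\lambda(t+1)\|=\omega$ throughout the window.

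For scalars $\lambda\ge0$ and $w$, define

$$\Phi(\lambda,w)=\int_{-\infty}^w(\lambda^2-q^2)^+\,dq .$$

It satisfies $0\le\Phi\le\frac43\lambda^3$ and $0\le\partial_\lambda\Phi\le4\lambda^2$.

Fix $j$ and $t$, suppress them, and let a prime denote time $t+1$. By the first claim of Lemma 1,

$$\Phi(\lambda',w)-\Phi(\lambda,w)\le4\lambda'^2K'\delta.$$

With $d=(\tau-\alpha)^+$, we also have

$$\Phi(\lambda',w')-\Phi(\lambda',w)\le\lambda'^2(\alpha-\tau)+\tau\lambda'(|w|+d).$$

Indeed, if $\alpha\ge\tau$, the integrand is at most $\lambda'^2$. Otherwise $w'=w-d$ with $d\le\tau$, and on $[w',w]$ the integrand is at least $\lambda'(\lambda'-|q|)\ge\lambda'(\lambda'-|w|-d)$.

Add the two inequalities, average over $j$, and sum over $t$. By Cauchy–Schwarz,

$$-\tfrac43\kappa\omega^2\le4\omega^2Q-\omega^2+\omega J+\sum\langle\lambda(t+1)^2\alpha(t)\rangle.$$

The competitor can use only the polls that the rule also sees. Hence (2) gives $\lambda(t+1)^2\alpha(t)=K_{t+1}^2a(t)\alpha(t)/\beta$. By Cauchy–Schwarz and (5), the last sum is at most

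$$J\Big(\kappa\sum K_{t+1}^3\|a(t)\|^2/\beta\Big)^{1/2}\le J\omega\big(\kappa(\kappa/3+Q)\big)^{1/2}\le J\omega(\kappa+Q).$$

Dividing by $\omega^2$ gives $\frac12\le\frac92(\kappa+Q)$, which is (10).

If $\rho_t\le2$ throughout, then $r_t=\eta\rho_t$, and (3) reads

$$\frac{\delta_t}{4r_{t+1}}=\frac1{r_{t+1}}-\frac1{r_t}+\frac{\eta\Delta_t}{r_tr_{t+1}}.$$

So $1/(18J)\le5/\underline r+4\eta D/\underline r^2$. When $\underline r\ge4\eta D$, the right side is at most $6/\underline r$. □

**Lemma 4** Suppose that, from some instant on, time is divided into consecutive finite windows, each with $D\le\epsilon$ and each carrying a plan of cost at most $\epsilon$. Then $\min(\limsup\rho_n,2)\le40\epsilon/\eta$.

**Proof** We may assume $40\epsilon<2\eta$. Consider a window $[s,n)$. If $\Theta\ge3\eta$, then (3) gives $\rho_n\le(1-\eta/2)\rho_s+\epsilon$.

Otherwise no instant is saturated and $\Theta<1$, so (10) gives $\underline r\le36\epsilon<2\eta$. Some $t\in[s,n]$ then has $\rho_t\le36\epsilon/\eta$, whence $\rho_n\le37\epsilon/\eta$.

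In either case $(\rho-37\epsilon/\eta)^+$ contracts by the factor $1-\eta/2$ across the window. Inside the window, $\rho_t\le\rho_s+\epsilon$. □

We now define two test problems, which do not depend on the record. The state is $(u,z,v)\in\mathcal R^m\oplus\mathcal Z\oplus\mathcal R$. The first factor has norm $\|\cdot\|$, and $\mathcal Z$ has an orthonormal basis $\{\varphi_{j,t},\psi_t\}$. Write $y=(u,z)$, and let $\mathbf 1_j$ be the indicator vector of $j$. Set

$$x(0)=0,\qquad x^*(0)=-(0,0,1),\qquad x^*(t+1)=x^*(t)-\tfrac13\Delta_t\,(0,\psi_t,1),$$

$$h_j^t(x)=-\nabla F(x-x^*(t))+(m\mathbf 1_j-\mathbf 1,0,0),\qquad M_j(t+1)=\pm\sigma\,(0,\varphi_{j,t},0),$$

with independent fair signs. The two choices of $F$ are

$$F_0(x)=\tfrac12|x|^2,\qquad F_1(x)=\tfrac12|x|^2+\tfrac12\operatorname{dist}(x,\mathcal K)^2,\qquad\mathcal K=\{v\ge|y|\}.$$

Both are $1$-strongly convex, have $2$-Lipschitz gradients, and are minimized at $0$. Also $\frac1m\sum_jc_j(m\mathbf 1_j-\mathbf 1)=c-\langle c\rangle\mathbf 1$. So (A1)–(A4) hold.

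For $v\ge0$ we have $\operatorname{dist}(x,\mathcal K)^2=\frac12((|y|-v)^+)^2$. Thus

$$\nabla F_1=\big(gy,\;v-\tfrac12(|y|-v)^+\big)\quad\text{for some }g\in[1,\tfrac32].$$

Run (1) with step sizes $\alpha$, and put $\tau_t=\langle\alpha(t)\rangle$. From now on $(u(t),z(t),v(t))$ denotes $x(t)-x^*(t)$. For $F_0$, and for $F_1$ as long as $v(t)\ge0$,

$$u(t+1)=(1-g_t\tau_t)u(t)+\alpha(t)-\tau_t\mathbf 1,\tag{11}$$

$$|z(t+1)|^2=(1-g_t\tau_t)^2|z(t)|^2+\|\alpha(t)\|^2/\beta+\Delta_t^2/9.\tag{12}$$

Here $g_t=1$ for $F_0$. Equation (12) holds on every sample path because each new noise and drift direction is orthogonal to $z(t)$. If $T=\sum\tau_t>0$, then (11) shows that

$$\frac1T\Big(\alpha(t),\;\tau_t,\;u(t)+\sum_{s\le k<t}g_k\tau_ku(k)\Big)\tag{13}$$

is a plan.

**Theorem 2** Let the drift be persistent. For the affine problem $F_0$, every record and all admissible step sizes, on every sample path,

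$$\limsup_n|x(n)-x^*(n)|\ge\frac\eta{480}\min\big(\limsup_n\rho_n,\,2\big).$$

If the step sizes are nonrandom, the left side equals $\limsup e_n$.

**Proof** Suppose $|x(t)-x^*(t)|\le\epsilon$ for all $t\ge t_0$. Here $v(t+1)=(1-\tau_t)v(t)+\Delta_t/3$. So any window after $t_0$ satisfies

$$D\le3(2+T)\epsilon.\tag{14}$$

Persistence forces $\sum_t\tau_t=\infty$. Cut time after $t_0$ into windows, ending each as soon as $T\ge1$. Apply (14) to the window without its last instant, and note that $\Delta_t\le3\epsilon$ by (12). This gives $D\le12\epsilon$.

In the plan (13), $\|w(t)\|\le(1+T)\epsilon/T\le2\epsilon$ for $s\le t\le n$. The increments of $w$ therefore have norm at most $4\epsilon$, so the imbalance part of the cost is at most $6\epsilon$. By (12),

$$\sum\|\alpha(t)\|^2/\beta\le\sum\big(|z(t+1)|^2-(1-2\tau_t)|z(t)|^2\big)\le(1+2T)\epsilon^2\le3T^2\epsilon^2.$$

Hence $J\le8\epsilon$. Apply Lemma 4 with $12\epsilon$ in place of $\epsilon$.

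The last assertion holds because nonrandom step sizes make $u$, $|z|$ and $v$ nonrandom. □

Theorems 1 and 2 give the optimality claimed in the abstract. Suppose some nonrandom step sizes achieve $\limsup e_n\le\epsilon<\eta/240$ on all problems satisfying (A1)–(A4), for a given record and persistent drift bounds. Then the online rule achieves $\limsup e_n\le1440\,\epsilon/\eta$ on all of them.

The next result applies at each finite time and needs no drift. It also covers step sizes that depend on the noise, and any averaging of the iterates.

**Theorem 3** Suppose that, for all $t<n$, at most $m/2$ neighbors are polled at time $t$ and $\rho_t\le2$. Consider the problem $F_1$ with any admissible step sizes satisfying $\langle\alpha(t)\rangle\le\frac12$. On every sample path, every convex combination $\hat x$ of $x(0),\dots,x(n)$ satisfies

$$|\hat x-x^*(n)|\ge2^{-30}\eta\min(\rho_n,2).$$

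**Proof** For $0\le\tau\le\frac12$, convexity gives $1-\frac32\tau\ge16^{-\tau}$. By induction $v(t)>0$, and

$$v(t+1)=(1-\tau_t)v(t)+\tfrac12\tau_t(|y(t)|-v(t))^++\tfrac13\Delta_t\ge16^{-\tau_t}v(t)+\tfrac13\big(\tau_t|y(t)|+\Delta_t\big).\tag{15}$$

We first show that $v(n)\ge2^{-30}r_n$. If $\sum_{t<n}\tau_t<2$, then $v(n)\ge2^{-8}\ge r_n$. Otherwise, take the largest $s$ with $\sum_{s\le t<n}\tau_t\ge2$. This sum is at most $\frac52$, so (15) gives

$$\sum_{s\le t<n}\big(\tau_t|y(t)|+\Delta_t\big)\le\epsilon:=3\cdot2^{10}v(n).\tag{16}$$

The instants $t\in[s,n)$ with $\sum_{s\le k<t}\tau_k\ge1$ carry total $\tau$ at least $\frac12$. So one of them, say $p$, has $|y(p)|\le2\epsilon$.

Consider the plan (13) on $[s,p)$, where $1\le T\le\frac52$. Division by $T$ only lowers the cost, so we ignore it. By (16),

$$\sum\tau_t\|w(t)\|\le\epsilon+\tfrac52\cdot\tfrac32\epsilon\le5\epsilon.$$

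By (12), the noise part of the cost is at most $2^{10}|z(p)|\le2^{11}\epsilon$.

The remaining part of the cost is at most $\sum\tau_t^2$. To bound it, put

$$A_t=\langle|u(t)|\rangle,\qquad B_t=\langle|\alpha(t)-\tau_t\mathbf 1|\rangle=2\langle(\tau_t\mathbf 1-\alpha(t))^+\rangle.$$

At least half the entries of $\alpha(t)$ vanish, so $\tau_t\le B_t\le2\tau_t$. By (11), $A_{t+1}\le(1-\tau_t)A_t+2\tau_t$, and hence $A_t\le2$ for all $t$. Again by (11), $A_{t+1}\ge|B_t-(1-g_t\tau_t)A_t|$. Squaring,

$$A_{t+1}^2\ge\tau_t^2-4\tau_tA_t+(1-3\tau_t)A_t^2\ge A_t^2+\tau_t^2-10\tau_tA_t.$$

Since $A_t\le|y(t)|$, summation over $[s,p)$ yields $\sum\tau_t^2\le A_p^2+10\epsilon\le14\epsilon$.

Thus $J\le2100\epsilon$. No instant before $n$ is saturated, so Lemma 3 gives $\min_{s\le t\le p}r_t\le108\cdot2100\,\epsilon$. Using $r_{t+1}\le r_t+\eta\Delta_t$ and (16),

$$r_n\le(108\cdot2100+1)\epsilon\le2^{30}v(n).$$

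The same bound holds at every $t\le n$. The last coordinate of $x(t)-x^*(n)$ is therefore

$$v(t)+\tfrac13\sum_{t\le k<n}\Delta_k\ge2^{-30}\Big(r_t+\eta\sum_{t\le k<n}\Delta_k\Big)\ge2^{-30}r_n.$$

This inequality is preserved by convex combinations. □

## IV. A Network of Agents

Consider a finite directed graph in which node $i$ has a nonempty set $\mathcal N(i)$ of $m_i$ neighbors. As in [8], each node updates its own component:

$$x_i(n+1)=x_i(n)+\frac1{m_i}\sum_{j\in\mathcal N(i)}a_{ij}(n)\Big(h_{ij}^n(x(n))+M_{ij}(n+1)\Big).$$

Let $x^*(n)$ solve $\sum_jh_{ij}^n(x)=0$ for all $i$. Let $f_{ij}^n(x_i)$ be $h_{ij}^n$ with every component other than $x_i$ frozen at its value in $x^*(n)$. We assume the following.

- For each $i$, the fields $f_{ij}^n$ and the noise satisfy (A1)–(A4), with a common $L$ and with persistent drift bounds $\Delta_{i,n}$.
- (Diagonal dominance) There are $\gamma_{ijk}\ge0$ with $\sum_k\gamma_{ijk}\le\gamma<1$ and
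$$|h_{ij}^n(x)-f_{ij}^n(x_i)|\le\sum_{k\ne i}\gamma_{ijk}|x_k-x_k^*(n)|.$$

Each node runs (2)–(4) on its own polls, producing $\rho_{i,n}$. No counters or clock values are exchanged. Put $\rho^*=\max_i\limsup_n\rho_{i,n}$.

**Theorem 4** For every record of polls on the network, the decentralized rule achieves

$$\max_i\limsup_n\,[x_i(n)-x_i^*(n)]\le\frac{12\rho^*}{1-\gamma}.$$

Conversely, there is an affine problem satisfying the assumptions on which the left side is at least $\frac\eta{480}\min(\rho^*,2)$ for all nonrandom admissible step sizes. This includes step sizes chosen centrally with knowledge of all future polls.

**Proof** Let $e_{i,n}=[x_i(n)-x_i^*(n)]$, and assume $\rho^*<\infty$. Then $\bar\rho=\sup_{i,n}\rho_{i,n}$ is finite. Every node has $\sum_n\delta_{i,n}=\infty$, since otherwise (3) and persistence would give $\rho_{i,n}\to\infty$.

Apply Lemma 2 at node $i$ with $\zeta_j(n)=h_{ij}^n(x(n))-f_{ij}^n(x_i(n))$, so that $[\zeta_j(n)]\le\gamma\max_ke_{k,n}$. Note that $(1+\frac34\bar\gamma)\gamma\le1-\bar\gamma/4$. Part 1 gives

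$$e_{i,n}\le3\bar\rho+(1-\bar\gamma/4)\max_{k,\;t<n}e_{k,t}.$$

By induction, $e_{i,n}\le12\bar\rho/\bar\gamma$. Thus $e^*=\max_i\limsup_ne_{i,n}$ is finite. Part 2 now gives $e^*\le3\rho^*+(1-\bar\gamma/4)e^*$, which is the upper bound.

For the converse, give each node an uncoupled copy of the problem $F_0$ and apply Theorem 2. □

As an illustration, take agents that rate one another, a setting suggested in [8]. Let $\mu_{ij}(n)\in[0,1]$ be the mean score that $j$ gives $i$, changing by at most $\Delta_n$ per step, where $\sum_n\Delta_n=\infty$. Let

$$h_{ij}^n(x)=(1-\gamma)\mu_{ij}(n)+\gamma x_j-x_i,\qquad x(0)=0.$$

The reputation vector $x^*(n)$ lies in the unit cube and moves by at most $\Delta_n$ in each coordinate. With noise as in (A4), the assumptions hold with $L=2$ and $\Delta_{i,n}=\Delta_n$. So the agents track reputations in which all neighbors count equally, however unevenly they are heard.

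## V. Examples

We evaluate the bounds for a single node whose time is divided into periods of $P$ instants.

**Case 1** Suppose neighbor $j$ is polled at least $n_j\ge1$ times in each period, at arbitrary instants. Let $H$ be the harmonic mean of the $n_j$. The rule is not told $P$ or the $n_j$.

On $N$ periods, take $\tau_t=1/(NP)$ and $w(s)=0$. In each period, assign $1/(Nn_j)$ to $n_j$ of the polls of $j$. Then $|w_j(t)|\le1/N$, and this plan has

$$J\le2/N+(\beta HN)^{-1/2}.$$

If there is no drift and at most $m/2$ neighbors are polled at once, Lemma 3 and Theorem 1 give

$$e_{NP}\le\frac{324}\eta\Big(\frac2N+\frac\sigma{\sqrt{mHN}}\Big).$$

The second term in parentheses is the standard error of the equally weighted average of $m$ sample means, based on $Nn_j$ samples each.

Now allow any number of simultaneous polls, and let $\Delta_n=\Delta>0$. Put

$$\epsilon_0=(P\Delta)^{1/2}+\Big(\frac{\sigma^2P\Delta}{mH}\Big)^{1/3},$$

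and suppose $\epsilon_0<\eta/60$. The choice $N=\lceil\epsilon_0/(P\Delta)\rceil$ gives $D\le2\epsilon_0$ and $J\le3\epsilon_0$. Lemma 4 and Theorem 1 yield $\limsup e_n\le360\,\epsilon_0/\eta$.

**Case 2** Both terms of $\epsilon_0$ can be necessary. Let $m$ and $P$ be even, and let each neighbor be polled exactly $H$ times per period. Suppose half the neighbors are polled only in the first half of a period, and the others only in the second.

Assume $\rho_n\le\epsilon\le1$ for all large $n$, and consider $N$ late periods with clock total $\Theta$. By (3),

$$\liminf_{N\to\infty}\Theta/N\ge4P\Delta/\epsilon.$$

In a half period with clock total $\Theta'$, the silent neighbors reach lag at least $1-e^{-\Theta'}$. By (4), $\Theta'\le2\eta\epsilon$. Hence $\Theta/N\le4\eta\epsilon$, and so $\epsilon^2\ge P\Delta$.

For large $N$, (6) gives $\|W\|\ge\Theta/2$ at the end of the window. By Cauchy–Schwarz and (6),

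$$\frac{\Theta^2}{4NH}\le\sum\|a(t)\|^2\le2\beta\Theta\eta^2\epsilon^2.$$

Hence $\epsilon^3\ge P\Delta/(\beta H)$. We conclude that $\limsup\rho_n\ge\min(1,\epsilon_0/2)$. By Theorem 2, no nonrandom admissible step sizes improve on the order $\epsilon_0$.

With one poll per instant we have $P=mH$, and the optimal order is

$$(P\Delta)^{1/2}+(\sigma^2\Delta)^{1/3}.$$

The second term is the classical tradeoff between noise and lag [3]. For these records, removing the sampling bias costs only a constant factor precisely when $P$ is at most of order $(\sigma^4/\Delta)^{1/3}$.

## VI. Remarks

1) Several tools are borrowed. The block argument of Lemma 2 is a quantitative form of the o.d.e. method [6]. The contraction argument of Theorem 4 is standard for asynchronous iterations [4]. Paying a neighbor for missed time appears in [16]. Balancing an energy cost against a backlog cost, and comparing with an offline schedule through a potential function, come from online speed scaling [1], [2]. Objectives with discontinuous curvature were used in lower bounds for constant-step shuffled gradient methods in [12], [7].

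2) The lower bounds concern the iteration (1) with nonnegative step sizes. They do not constrain algorithms that store or buffer polled vectors, such as [9], [14]. The bounds of [14] cover a wider class of algorithms, for a static target. The works [11], [14]–[16] also treat nonconvex objectives, which we do not.

3) The worst case is taken over the class (A1)–(A4), with no bound on dimension. Theorem 3 uses only $(m+1)(n+1)$ coordinates. For nonrandom step sizes with $\langle\alpha(t)\rangle\le1$, Theorem 2 holds for $\limsup e_n$ in dimension $m+2$. To see this, delete $\psi_t$, take all $\varphi_{j,t}$ equal, read $|z|^2$ as $E|z|^2$, and use $T\le2$ in (14). The independence from $m$ refers to (A2) as stated, since the test problems have $|h_j^n(x^*(n))|^2=m-1$.

4) The function $F_1$ is not twice differentiable. Theorem 3 therefore leaves open whether smoother problems permit better accuracy at selected instants. Theorem 2 has no such limitation.

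5) We have not treated Markov noise, delays, or polling that reacts to the noise. Assumption (A4) also differs from [8], where a node's simultaneous polls share one noise term whose variance may grow with the state.

## VII. Conclusions

For strongly monotone problems with martingale noise, the step-size approach of [8] extends to tracking without any condition on polling frequencies. The recursion (2)–(4) both generates the step sizes and measures how much accuracy the record allows. Under persistent drift, and whenever a small error is achievable, no nonnegative schedule fixed in advance improves on its worst-case steady-state error by more than a factor $O(L^3)$. On a diagonally dominant network the factor is $O(L^3(1-\gamma)^{-3})$, and the nodes need not coordinate.

Our numerical constants are far from practical, and the best dependence on $L$ is open. The rule also needs a bound on the drift. Combining trackers with different step sizes, as is done for drifting affine fixed points in [10], may be a way to remove that requirement.
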